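# Superpolynomial Separations Between the Active-Set and Duality-Based Formulations of the Flexibility Index Problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Unconditional lower bounds are proved for the two mixed-integer formulations of the flexibility index $F$ compared by Jiang, Chen and Grossmann. For every $\varepsilon>0$, explicit linear systems with $m$ inequalities are given on which the duality-based formulation has an exact linear relaxation, while branch-and-cut on the active-set formulation needs $\exp(m^{c})$ steps, $c=c(\varepsilon)>0$, to raise its bound above $\varepsilon F$. The solver works in the original variables, and may branch on and derive cuts from arbitrary disjunctions of the binary variables. Conversely, after any fixed number of rounds of split cuts at the root, branching on the duality-based formulation can need exponentially many leaves where the active-set formulation needs a constant number. For branching without cuts and sufficiently large big-M parameters, geometric lower bounds are given for general systems. In particular, the active-set bound of a nondegenerate quadratic system stays at zero until the number of leaves reaches the illumination number of the nominal control polytope.

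**Topical heading:** Process Systems Engineering

**Keywords:** flexibility index, active-set method, branch-and-cut, lower bounds

## Introduction

The flexibility index was proposed by Swaney and Grossmann in 1985 [1] to measure how much parameter variation a fixed plant can absorb by adjusting its controls. We consider the models studied by Jiang et al. [2],

$$f_j(z,\theta)=\theta^TQ_j\theta+a_j^T\theta+b_j^Tz-h_j\le 0,\qquad j\in J,\quad |J|=m, \tag{1}$$

with controls $z\in\mathbb R^{n_z}$ and uncertain parameters $\theta\in\mathbb R^{n_\theta}$. We take the nominal point to be $0$ and all expected deviations to be $1$. The index $F$ is then the supremum of those $\delta$ for which every point of $T(\delta)=[-\delta,\delta]^{n_\theta}$ admits a feasible control.

Two mixed-integer formulations are in use. The active-set formulation of Grossmann and Floudas [3] has one binary variable per inequality. The duality-based formulation of Zhang et al. [4] has one per uncertain parameter, and Jiang et al. [2] made it the master problem of their algorithm for quadratic systems.

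On the two largest process networks in [2], the active-set lower bound stayed at zero for an hour, whereas the duality-based method finished within a minute. On a unit commitment problem, the relaxed master problem was already exact. The authors concluded that their method is the more efficient one, particularly when inequalities outnumber parameters. The experiments leave open how large the advantage can be, whether better branching and cuts would remove it, and whether it is always present.

Kleinert et al. [5] observed similarly weak bounds in optimality-condition reformulations of bilevel linear programs, and improved them with a strong-duality inequality. On the theoretical side, superpolynomial lower bounds are known for cutting planes [6], for classes of branch-and-cut and split-cut proofs [7, 8], and for branching on general disjunctions [9–11]. These concern programs other than the two formulations above. Bounds that hold for all formulations of a problem [12] cannot distinguish between two of them. We know of no earlier lower bound on branch-and-cut for either flexibility formulation.

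In this work, we show that the advantage reported in [2] can be superpolynomial against arbitrary disjunctive branching and cuts, even if only a fixed small fraction of $F$ is to be certified. We also show that the advantage can be reversed when cuts are limited to a fixed number of rounds at the root.

The first proof adapts methods from circuit complexity: monotone interpolation [6], the approximation and bottleneck methods [13, 14], and the sunflower argument of Cavalar et al. [15] for matching. Sunflowers were applied to cutting planes in [16]. The second proof combines the half-integral points of Cornuéjols and Li [17] with a midpoint argument as in [9, 10].

The next section states the formulations and the solver model. The lower bounds are then presented, followed by examples and conclusions. The two longer proofs are in the appendices.

## Problem statement

Let $A$ and $B$ have rows $a_j^T$ and $b_j^T$, and let $Z=\{z:Bz\le h\}$ be the set of feasible controls at the nominal point. We assume strict feasibility: some $z^0\in Z$ has all slacks at least $\sigma>0$. Hence

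$$\lambda\ge0,\quad B^T\lambda=0\quad\Longrightarrow\quad h^T\lambda=\lambda^T(h-Bz^0)\ge\sigma\sum_j\lambda_j. \tag{2}$$

### Formulations

The active-set formulation, with big-M parameter $U$, is

$$\begin{aligned}\min\ &\delta\\ \text{s.t. }&f_j(z,\theta)+s_j=0,\quad 0\le s_j\le U(1-y_j),\quad 0\le\lambda_j\le y_j,\qquad j\in J\\ &\textstyle\sum_j\lambda_j=1,\quad B^T\lambda=0,\quad \sum_jy_j\le n_z+1\\ &\theta\in T(\delta),\quad y\in\{0,1\}^m.\end{aligned}\tag{AS}$$

The cardinality row is written as an inequality so that no rank condition on $B$ is needed. For a linear system, every feasible point of (AS) has $\delta\ge F$. Indeed, $\lambda^T(h-A\theta)=0<h^T\lambda$, so no control is feasible at $t\theta$ for $t>1$.

The duality-based formulation for linear systems, Eq. (12) of [2], with big-M parameter $M$, is

$$\begin{aligned}\min\ &h^T\lambda\\ \text{s.t. }&\textstyle B^T\lambda=0,\quad \sum_{i,j}a_{ji}(2\bar\lambda_{ij}-\lambda_j)\ge1\\ &0\le\bar\lambda_{ij}\le Mx_i,\quad 0\le\lambda_j-\bar\lambda_{ij}\le M(1-x_i),\qquad\forall i,j\\ &x\in\{0,1\}^{n_\theta}.\end{aligned}\tag{D}$$

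For linear systems, the master problem (M4) of [2] is (D) with one more multiplier, belonging to an upper bound on $F$. Setting this multiplier to zero shows that our lower bounds for (D) also apply to (M4).

### Solver model

A *run* is a rooted tree whose root carries the continuous relaxation of the formulation. A *disjunction* at a node is a finite list of polyhedra in the space of the binary variables, called *terms*. Together they must contain every binary vector that satisfies the branching rows of the node. Two operations are allowed.

1. **Cutting.** Choose a disjunction, and add any linear inequality that is valid on the intersection of the node's current region with each term. The inequality may involve all variables.
2. **Branching.** Choose a disjunction, and create one child per term. The child inherits all rows of its parent and receives the rows of its term as branching rows.

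The *bound* of a run is the infimum of the objective over the regions of its leaves. Its *size* is the number of leaves plus the total number of terms used for cuts. Finding disjunctions and solving relaxations are free.

The model includes Gomory mixed-integer, mixed-integer rounding and lift-and-project cuts, whether global or local, of any rank and with any coefficients. It excludes new variables and reductions that discard feasible solutions, except for an objective cutoff where stated.

## Lower bounds

### Basic idea

In (AS), the operating point $(z,\theta,s)$ and the multipliers $\lambda$ interact only through $y$. A positive bound must show that no set of inequalities is both tight at a nominal operating point and the support of a multiplier vector. This is immediate from the product $\lambda^Ts$, but that product is absent from the formulation, and we show that disjunctions replace it only at great cost.

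Formulation (D) has a different weakness. When $x$ is fractional, each inequality can be evaluated at its own worst vertex, so the relaxation misses the benefit of adjusting the controls.

### Branching without cuts

Call $S\subseteq J$ a *nominal active set* if $|S|\le n_z+1$ and all its inequalities are tight at a common point of $Z$. A direction $u$ *illuminates* $S$ if $b_j^Tu<0$ for all $j\in S$. Let $I(Z)$ be the least number of directions that together illuminate all nominal active sets.

If $Z$ is bounded and nondegenerate, in the sense that no point has more than $n_z+1$ tight inequalities, then $I(Z)$ is the classical illumination number of $Z$ [18].

**Proposition 1.** Consider any system (1), and let $U$ be at least every slack $h_j-b_j^Tz$ with $z\in Z$. Every run on (AS) that uses no cuts and has a positive bound has at least $I(Z)$ leaves. This holds even though nonconvex node problems are solved globally.

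**Proof.** Assign each nominal active set $S$ to a leaf whose branching rows are satisfied by its indicator vector $\mathbf 1_S$. It suffices to show that the sets assigned to any one leaf are illuminated by a common direction.

Suppose they are not. By Gordan's theorem, there is $\lambda\ge0$, supported on their union, with $\sum_j\lambda_j=1$ and $B^T\lambda=0$. For each $j$ in its support, choose a set $S_j\ni j$ assigned to the leaf and a point $z^j\in Z$ at which $S_j$ is tight. Put

$$y=\sum_j\lambda_j\mathbf 1_{S_j},\qquad z=\sum_j\lambda_jz^j,\qquad s=h-Bz,\qquad\theta=0,\qquad\delta=0.$$

Then $y_j\ge\lambda_j$ for all $j$. The slack, cardinality and branching rows hold for each pair $(\mathbf 1_{S_j},z^j)$ and are linear at $\theta=0$, so they hold for the average. The leaf therefore has bound zero, a contradiction. ■

For a linear system and $0<\delta\le F$, let $N_c(\delta)$ be the least number of control vectors such that each vertex of $T(\delta)$ is feasible with one of them. This is a vertex version of finite adaptability [19]. Part (a) below is a simple case of the known correspondence between linearization and restricted control laws [20].

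**Proposition 2.** For a linear system and $0<\delta\le F$:

(a) If one control vector is feasible throughout $T(\delta)$, the relaxation of (D) has value at least $\delta$.

(b) If $M\ge\delta/\sigma$, every run on (D) that uses no cuts and has bound at least $\delta$ has at least $N_c(\delta)$ leaves.

**Proof.** (a) The control $z$ satisfies $h_j\ge b_j^Tz+\delta\|a_j\|_1$. In the relaxation, $|2\bar\lambda_{ij}-\lambda_j|\le\lambda_j$, so $\sum_j\lambda_j\|a_j\|_1\ge1$. Since $B^T\lambda=0$, we obtain $h^T\lambda\ge\delta$.

(b) Consider the binary vectors that satisfy the branching rows of one leaf, and suppose that their vertices $\delta(2x-\mathbf 1)$ have no common feasible control. Let $x^j$ maximize $a_j^T(2x-\mathbf 1)$ among them, with value $\alpha_j$. The system $Bz\le h-\delta\alpha$ is then infeasible. By Farkas' lemma, there is $\lambda\ge0$ with $B^T\lambda=0$ and $h^T\lambda<\delta\alpha^T\lambda$.

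By Eq. (2), we may scale so that $\alpha^T\lambda=1$, and then $\sum_j\lambda_j<\delta/\sigma\le M$. The choice

$$x=\frac{\sum_j\lambda_jx^j}{\sum_j\lambda_j},\qquad\bar\lambda_{ij}=\lambda_jx_i^j$$

satisfies all rows of the leaf and has objective below $\delta$, a contradiction. Thus one control per leaf suffices. ■

In particular, for $M\ge F/\sigma$, the relaxation of (D) is exact if and only if the full index can be achieved without adjusting the controls.

### Active-set formulation with cuts

Cuts can defeat the bound of Proposition 1, as the first example below shows. We therefore turn to a different system. Let $k$ divide $n$, and let $E$ be the set of ordered $k$-tuples of distinct elements of $V=\{1,\dots,n\}$. Take $n$ controls, one uncertain parameter per tuple, and

$$f_e=\frac1k\sum_{v\in e}z_v+\theta_e-1\le0\quad(e\in E),\qquad f_0=-\frac1n\sum_{v\in V}z_v\le0. \tag{3}$$

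Thus a total load must be met, while each group of $k$ units is subject to uncertain capacity limits. The control $z=\frac12\mathbf 1$ is strictly feasible at the nominal point.

**Proposition 3.** There are absolute constants $c>0$ and $n_0$ such that the following holds for $n\ge n_0$, $4\le k\le n^{1/5}$, $k\mid n$, $U\ge3$ and $M\ge1$.

(a) System (3) has $F=1$. Both formulations, and the relaxation of (D), have optimal value $1$.

(b) Every run on (AS) whose bound exceeds $3/k$ has size at least

$$\exp\left(c\left(\frac{n}{k\ln^2n}\right)^{1/3}\right). \tag{4}$$

Part (b) remains true if the cardinality row is an equation, and if the root contains a cutoff $\delta\le\delta'$ with $\delta'\ge3/k$.

**Proof.** See Appendix A.

For fixed $\varepsilon>0$, choose a fixed $k\ge\max(4,3/\varepsilon)$. Since $m\le n^k$, exceeding $\varepsilon F$ requires size at least $\exp(m^{1/(4k)})$ for large $n$. With $n=k^5$, the bound (4) is still superpolynomial in $m$, while the fraction $3/k$ tends to zero.

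### Duality-based formulation with cuts

A *split* is a disjunction of the form $\pi^Tx\le\pi_0$ or $\pi^Tx\ge\pi_0+1$, with $\pi$ and $\pi_0$ integral. The *split closure* of a region is obtained by adding all cuts from all splits. The $\rho$-th split closure results from $\rho$ such rounds.

Let $n\ge p$ be a power of two, and let $G$ consist of $p$ rows of an $n\times n$ Hadamard matrix. Its entries are $\pm1$ and $GG^T=nI$. With $n$ uncertain parameters and $p$ controls, consider

$$f_{l\pm}=\pm\frac1n(G\theta)_l-z_l\le0\quad(l=1,\dots,p),\qquad f_0=\sum_{l=1}^pz_l-1\le0. \tag{5}$$

The control $z=\frac1{2p}\mathbf 1$ is strictly feasible at the nominal point. Let $H(\varepsilon)=-\varepsilon\log_2\varepsilon-(1-\varepsilon)\log_2(1-\varepsilon)$.

**Proposition 4.** Let $0<\varepsilon<1/2$, let $\rho\ge0$ be an integer, and put $p=\lceil9(\rho+1)^2/\varepsilon^4\rceil$. Let $n\ge p$ be a power of two and $M\ge1$. For system (5):

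(a) There is a run on (AS), without cuts, that has bound at least $F$ and at most $2^{2p+1}$ leaves.

(b) Suppose the relaxation of (D) is replaced by its $\rho$-th split closure and no further cuts are used. Every run whose bound exceeds $\varepsilon F$ has at least $2^{(1-H(\varepsilon))n}$ leaves.

**Proof.** See Appendix B.

The number in (a) does not depend on $n$. The exponent in (b) approaches that of complete vertex enumeration as $\varepsilon\to0$.

The reversal persists when inequalities outnumber parameters. Since $F\le1$, adding the $2n$ rows $\pm\theta_i\le2$ leaves the index unchanged. Part (b) still holds, with zero multipliers on the new rows. Part (a) needs only $2n$ more leaves, because setting the binary variable of a new row to one forces $\delta\ge2$.

## Illustrative examples

### Independent controls

Consider one uncertain parameter and the inequalities $\theta\pm z_i\le1$ for $i=1,\dots,n_z$, with $U\ge2$. Here $F=1$, and $z=0$ is feasible throughout $T(1)$, so the relaxation of (D) gives the bound $1$. The set $Z$ is a cube, and no direction illuminates two of its corners. By Proposition 1, branching on (AS) needs at least $2^{n_z}$ leaves.

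This is tight within a factor of two. For each $i$, use the three terms

$$\{y_{i+}=0\},\qquad\{y_{i+}=1,\ y_{i-}=0\},\qquad\{y_{i+}=y_{i-}=1\}.$$

The first two force $\lambda_{i+}=\lambda_{i-}=0$, and the third forces $\delta\ge1$. Branching successively, and stopping at each third term, proves optimality with $2^{n_z+1}-1$ leaves.

Under a cutoff $\delta\le\delta'<1$, the same disjunctions give the cuts $\lambda_{i+}+\lambda_{i-}\le0$. These make the root infeasible in a run of size $3n_z+1$. Cuts can therefore be exponentially stronger than branching on (AS), which is why Proposition 3 needs its own argument.

### Tracking control

Consider one control and the two inequalities

$$\theta_1\pm\Big(\sum_{i=1}^{n_\theta}2^{i+1}\theta_i-z\Big)\le1.$$

Here $F=\sigma=1$. At a vertex of $T(1)$, the control must lie within $2$ of the sum, while the sums at distinct vertices differ by at least $8$. Hence $N_c(1)=2^{n_\theta}$. For $M\ge1$, proving optimality in (D) without cuts requires as many leaves as there are vertices, although (AS) has only two binary variables.

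### Unit commitment

In the unit commitment model of [2], each inequality contains at most one of the 24 controls, and each control is bounded on both sides. Thus $Z$ is a box. Under the assumptions of Proposition 1, branching alone needs at least $2^{24}$ leaves to move the bound of (AS) away from zero. This does not conflict with the solution time reported in [2], since the solver used there also applies cuts and range reduction.

## Conclusions

We have shown that the advantage of the duality-based formulation observed by Jiang et al. can be superpolynomial, and that no choice of disjunctive branching and cuts removes it. On the other hand, it is not universal. With any fixed number of rounds of root split cuts, the duality-based formulation can need exponentially many leaves where the active-set formulation needs a constant number.

The results suggest a practical step. The index $F_0$ achievable with fixed controls is, for a linear system, the value of one linear program, and $\delta\ge F_0$ is valid for (AS). This row closes the gap on system (3), yet by Proposition 3 it has no short derivation by disjunctive cuts. It is therefore worth supplying explicitly.

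Three questions remain open. We have not shown that the active-set bound can stay exactly at zero when cuts are allowed. The bound (4) is exponential only in a power of $m$. Finally, Proposition 4 does not cover local cuts or cuts of unlimited rank.

## Notation

- $F$ = flexibility index
- $I(Z)$ = number of directions needed to illuminate the nominal active sets
- $M,U$ = big-M parameters of (D) and (AS)
- $N_c(\delta)$ = number of control vectors needed for the vertices of $T(\delta)$
- $s$ = slack variables
- $x,y$ = binary variables of (D) and (AS)
- $Z$ = feasible controls at the nominal point
- $\lambda,\bar\lambda$ = multipliers and their linearized products with $x$
- $\rho$ = number of rounds of split cuts
- $\sigma$ = margin of strict feasibility

## Literature Cited

1. Swaney RE, Grossmann IE. An index for operational flexibility in chemical process design. Part I. *AIChE J.* 1985;31(4):621-630.
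2. Jiang H, Chen B, Grossmann IE. New algorithm for the flexibility index problem of quadratic systems. *AIChE J.* 2018;64(7):2486-2499.
3. Grossmann IE, Floudas CA. Active constraint strategy for flexibility analysis in chemical processes. *Comput Chem Eng.* 1987;11(6):675-693.
4. Zhang Q, Grossmann IE, Lima RM. On the relation between flexibility analysis and robust optimization for linear systems. *AIChE J.* 2016;62(9):3109-3123.
5. Kleinert T, Labbé M, Plein F, Schmidt M. Closing the gap in linear bilevel optimization: a new valid primal-dual inequality. *Optim Lett.* 2021;15:1027-1040.
6. Pudlák P. Lower bounds for resolution and cutting plane proofs and monotone computations. *J Symb Log.* 1997;62(3):981-998.
7. Dash S. Exponential lower bounds on the lengths of some classes of branch-and-cut proofs. *Math Oper Res.* 2005;30(3):678-700.
8. Dash S. On the complexity of cutting-plane proofs using split cuts. *Oper Res Lett.* 2010;38(2):109-114.
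9. Dadush D, Tiwari S. On the complexity of branching proofs. *Proc CCC.* 2020.
10. Dey SS, Dubey Y, Molinaro M. Lower bounds on the size of general branch-and-bound trees. *Math Program.* 2023;198:539-559.
11. Gläser M, Pfetsch ME. Sub-exponential lower bounds for branch-and-bound with general disjunctions via interpolation. *Proc SODA.* 2024.
12. Cevallos A, Weltge S, Zenklusen R. Lifting linear extension complexity bounds to the mixed-integer setting. *Proc SODA.* 2018. arXiv:1712.02176.
13. Razborov AA. Lower bounds on monotone complexity of the logical permanent. *Math Notes.* 1985;37:485-493.
14. Haken A, Cook SA. An exponential lower bound for the size of monotone real circuits. *J Comput Syst Sci.* 1999;58(2):326-335.
15. Cavalar B, Göös M, Riazanov A, Sofronova A, Sokolov D. Monotone circuit complexity of matching. Preprint, 2025.
16. Lovett S, Meka R, Mertz I, Pitassi T, Zhang J. Lifting with sunflowers. *Proc ITCS.* 2022.
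17. Cornuéjols G, Li Y. On the rank of mixed 0,1 polyhedra. *Math Program.* 2002;91:391-397.
18. Bezdek K, Khan MA. The geometry of homothetic covering and illumination. In: *Discrete Geometry and Symmetry.* Springer; 2018.
19. Bertsimas D, Caramanis C. Finite adaptability in multistage linear optimization. *IEEE Trans Autom Control.* 2010;55(12):2751-2766.
20. Ardestani-Jaafari A, Delage E. Linearized robust counterparts of two-stage robust optimization problems with applications in operations management. *INFORMS J Comput.* 2021;33(3):1138-1161.
21. Alweiss R, Lovett S, Wu K, Zhang J. Improved bounds for the sunflower lemma. *Ann Math.* 2021;194(3):795-815.
22. Bell T. The Park–Pham theorem with optimal convergence rate. *Electron J Combin.* 2023;30(2).

## Appendix A: Proof of Proposition 3

### Part (a)

The control $z=0$ is feasible throughout $T(1)$. At $\theta=\delta\mathbf 1$, adding $f_0$ to the average of the $f_e$ gives $\delta-1\le0$. Hence $F=1$.

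By Proposition 2(a), the relaxation of (D) has value at least $1$. This value is attained by the integral point $x=\mathbf 1$, $\lambda_0=1$, $\lambda_e=1/|E|$, $\bar\lambda_{ij}=\lambda_j$. In (AS), the value $1$ is attained by any pair $(y,\lambda)$ from Step 1 below, with $z=0$ and $\theta_e=y_e$.

### Part (b)

We use the following published result, due to Alweiss et al. [21], in the sharper form that follows from [22].

**Spread lemma.** There is an absolute constant $C\ge1$ with the following property. Let $\ell\ge2$, $0<\eta\le1/2$ and $L\ge C\ln(\ell/\eta)$. Let $S$ be a random subset of $V$ with at most $\ell$ elements, such that $\Pr[W\subseteq S]\le L^{-|W|}$ for every $W\subseteq V$. Then a uniformly random subset of $V$ contains a set in the support of $S$ with probability at least $1-\eta$.

Put

$$r=\left\lfloor c_1\left(\frac n{k\ln^2n}\right)^{1/3}\right\rfloor,\qquad\eta=n^{-10r},\qquad L=C\ln(2r/\eta).$$

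Since $L\le11Cr\ln n$, a sufficiently small absolute constant $c_1>0$ ensures

$$64krL^2\le n. \tag{A1}$$

Because $k\le n^{1/5}$, the ratio $r/(k\ln n)$ tends to infinity uniformly in $k$. In particular, $k\le r\le n^{1/3}$ for large $n$.

**Step 1: Test points.** Let $\Pi$ be a partition of $V$ into classes of size $k$. For each class, select the $k$ cyclic shifts of its increasing ordering. On these $n$ tuples set $y_e=1$ and $\lambda_e=1/(2n)$, and on all other tuples set $y_e=\lambda_e=0$. Set $y_0=1$ and $\lambda_0=1/2$. Then $\lambda\le y$, $\sum_j\lambda_j=1$, $B^T\lambda=0$ and $\sum_jy_j=n+1$.

Let $X\subseteq V$ have density $q=|X|/n\ge1/3$. Define

$$\delta=\frac3k,\qquad z_v=1-\frac{\mathbf 1_X(v)}q,\qquad s_0=0,\qquad\omega_e=\frac{|e\cap X|}{qk},$$

$$(\theta_e,s_e)=\begin{cases}(\omega_e,0),&|e\cap X|\le1,\\(0,\omega_e),&|e\cap X|\ge2.\end{cases}$$

We have $\sum_vz_v=0$ and $\frac1k\sum_{v\in e}z_v=1-\omega_e$. Hence $f_j+s_j=0$ for all $j$. Moreover, $0\le\theta_e\le3/k$ and $0\le s_e\le3\le U$.

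Let $P(\Pi,X)$ be the point that combines these two sets of values. It satisfies the cutoff. The only rows of (AS) that it violates are the rows $s_e\le U(1-y_e)$ with $e$ selected by $\Pi$ and $|e\cap X|\ge2$.

Each coordinate of $P(\Pi,X)$ depends only on $\Pi$ or only on $X$. Consequently, at these points every linear inequality takes the form

$$\varphi(X)\le t(\Pi). \tag{A2}$$

**Step 2: From a run to a list of inequalities.** Consider a run of size $N$ whose bound is at least $\beta>3/k$. Write each equation as two inequalities, and let $D=O(n^k)$ be the number of variables.

By the theorems of Farkas and Carathéodory, an inequality valid on a polyhedron in $\mathbb R^D$ is implied by a nonnegative combination of at most $D+1$ of its rows. If the polyhedron is empty, the combination is $0\le-1$. Apply this to each term of each cut, and to the inequality $\delta\ge\beta$ at each leaf.

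List the rows used, the successive partial sums and the conclusions, with every conclusion placed after all of its derivations. The list has length

$$\Gamma\le(2D+2)N. \tag{A3}$$

For each $\Pi$, fix a path from the root to a leaf whose branching rows are satisfied by the vector $y$ of $\Pi$. For each cut on this path, fix a term containing $y$. Call the entries belonging to these terms, these cuts and this leaf *relevant* to $\Pi$. Every relevant entry is of one of three kinds:

(i) it holds at $P(\Pi,X)$ for every $X$ of density at least $1/3$;

(ii) it is the row $s_e\le U(1-y_e)$ of a tuple selected by $\Pi$;

(iii) it is implied by at most two earlier relevant entries.

The relevant entry $\delta\ge\beta$ is violated for every $X$.

**Step 3: Patterns.** A *pattern* $K$ is a partition of a subset $V(K)$ of $V$. Write $K\preceq K'$ if $K$ is the restriction of $K'$ to $V(K)$. A set $X$ *fits* $K$ if it contains at most one element of each class of $K$. A set that fits $K$ also fits every restriction of $K$.

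Give $\Pi$ the uniform distribution on partitions into classes of size $k$, and give $X$ the uniform distribution on all subsets of $V$. Probabilities always refer to these original distributions.

We process the list in order, discarding some partitions and sets as we go. Those that remain are *live*. Initially, all partitions and all sets of density at least $1/3$ are live. For an entry (A2), say that $K$ *secures* a level $t$ if $\varphi(X)\le t$ for every live $X$ that fits $K$. We maintain the following property.

> **Invariant.** For every live $\Pi$ and every processed entry relevant to it, some $K\preceq\Pi$ with $|V(K)|\le r$ secures $t(\Pi)$.

Further discarding cannot destroy this property.

Consider the next entry and a live $\Pi$ to which it is relevant. Some restriction of $\Pi$ with at most $2r$ elements secures $t(\Pi)$. In case (i), take the empty pattern. In case (ii), take the class of $e$. In case (iii), restrict $\Pi$ to the union of the element sets supplied by the invariant for the premises. It remains to reduce $2r$ to $r$.

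Let $\mathcal P$ be the family of patterns with at most $2r$ elements. Then $|\mathcal P|\le(n+1)^{2r}(2r)^{2r}\le n^{4r}$. For $K\in\mathcal P$, let $\tau(K)$ be the maximum of $\varphi$ over the currently live sets that fit $K$, or $-\infty$ if there are none. Fix these values, and let $\mathcal T=\{\tau(K):K\in\mathcal P\}$.

As long as there is a pair $(K,t)\in\mathcal P\times\mathcal T$ for which

$$Y(K,t)=\{X\text{ live}:X\text{ fits }K,\ \varphi(X)>t\}$$

is nonempty and has probability at most $\eta$, discard all members of $Y(K,t)$. Each pair is used at most once, so the sets discarded for this entry have total probability at most

$$n^{8r}\eta=n^{-2r}. \tag{A4}$$

Afterwards, every such $Y(K,t)$ is empty or has probability greater than $\eta$.

Now call $K\in\mathcal P$ *critical* if it secures some $t_K\in\mathcal T$ that no proper restriction of $K$ secures. A critical pattern has no singleton class, since removing a singleton does not change which sets fit. Discard every $\Pi$ that has a critical restriction with more than $r$ elements.

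This restores the invariant. For a remaining $\Pi$ to which the entry is relevant, we found $K\preceq\Pi$ in $\mathcal P$ with $\tau(K)\le t(\Pi)$. A minimal restriction of $K$ that secures $\tau(K)$ is critical. It therefore has at most $r$ elements, and it also secures $t(\Pi)$.

**Step 4: Counting critical patterns.** We claim that the number of critical patterns with $\nu\ge1$ elements and $\kappa$ classes is at most

$$w(\nu,\kappa)=(2L)^\kappa(4rL)^{\nu-\kappa}. \tag{A5}$$

Suppose the family $\mathcal F$ of these patterns is larger. For any pattern $K_0$, let $w(K_0)$ be the weight (A5) at its own numbers of elements and classes, and let $\mathcal F(K_0)=\{K\in\mathcal F:K_0\preceq K\}$.

Choose $K_0$ to maximize $w(K_0)|\mathcal F(K_0)|$. The empty pattern gives $|\mathcal F|>w(\nu,\kappa)$, whereas a member of $\mathcal F$ gives exactly $w(\nu,\kappa)$. Thus $\mathcal F(K_0)$ is nonempty, and $K_0$ is a proper restriction of each of its members.

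Draw $K$ uniformly from $\mathcal F(K_0)$ and put $S=V(K)\setminus V(K_0)$. Let $W$ be any set with $\Pr[W\subseteq S]>0$. The extensions $K_1$ of $K_0$ to $V(K_0)\cup W$ arise by inserting the elements of $W$ in a fixed order. Each insertion either opens a class, multiplying the weight by $2L$, or joins one of at most $2r$ classes, multiplying it by $4rL$. By the choice of $K_0$,

$$\Pr[W\subseteq S]=\sum_{K_1}\frac{|\mathcal F(K_1)|}{|\mathcal F(K_0)|}\le\sum_{K_1}\frac{w(K_0)}{w(K_1)}\le\left(\frac1{2L}+\frac{2r}{4rL}\right)^{|W|}=L^{-|W|}.$$

Apply the spread lemma to the complement of $X$. With probability at least $1-\eta$, the set $X$ avoids $V(K)\setminus V(K_0)$ for some $K\in\mathcal F(K_0)$. If such an $X$ is live and fits $K_0$, then it fits $K$, and so

$$\varphi(X)\le t_K\le t^*:=\max_{K'\in\mathcal F(K_0)}t_{K'}.$$

Therefore $Y(K_0,t^*)$ has probability at most $\eta$, and by Step 3 it is empty. Hence $K_0$ secures $t^*$. This contradicts the criticality of the pattern that attains $t^*$, and the claim follows.

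**Step 5: Counting discarded partitions.** Generate $\Pi$ by placing the elements of $V$ at random into $n$ slots arranged in groups of $k$. For a given $K\in\mathcal P$, place the elements of $V(K)$ first. If $K\preceq\Pi$, each element other than the first of its class must enter a prescribed group. Given the previous placements, this has probability at most $k/(n-2r)\le2k/n$. Hence

$$\Pr[K\preceq\Pi]\le(2k/n)^{\nu-\kappa}.$$

A critical pattern with $r<\nu\le2r$ has $1\le\kappa\le\nu/2$, so $\kappa\le\nu-\kappa$ and $\nu-\kappa>r/2$. There are at most $r^2$ such pairs $(\nu,\kappa)$. By Eqs. (A1) and (A5), the partitions discarded for one entry have total probability at most

$$\sum_{\nu,\kappa}\left(\frac{16krL^2}n\right)^{\nu-\kappa}\le r^2\,4^{-r/2}=r^2\,2^{-r}. \tag{A6}$$

**Step 6: Conclusion.** Suppose $\Gamma<2^r/r^2$. By Eq. (A6), some partition $\Pi$ is live at the end. Apply the invariant to its entry $\delta\ge\beta$. Every test point violates this entry, so there is a pattern $K$ with at most $r$ elements that no live set fits.

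Every set disjoint from $V(K)$ fits $K$, and these sets have total probability at least $2^{-r}$. However, by Hoeffding's inequality and Eq. (A4), the sets that are not live have total probability at most

$$e^{-n/18}+\Gamma n^{-2r}<2^{-r}$$

for large $n$. This contradiction shows that $\Gamma\ge2^r/r^2$.

Finally, $D=O(n^k)$ and $r/(k\ln n)\to\infty$, so Eq. (A3) gives $N\ge2^{r/2}$ for large $n$. This is the bound (4). ■

## Appendix B: Proof of Proposition 4

Part (a) follows by enumerating the $2p+1$ binary variables of (AS).

For part (b), note that $\theta$ admits a feasible control exactly when $\|G\theta\|_1\le n$. For $\|\theta\|_\infty\le1$, orthogonality gives

$$\frac1n\|G\theta\|_1\le\frac{\sqrt p}n\|G\theta\|_2\le\sqrt p. \tag{B1}$$

Hence $F\ge1/\sqrt p$. Taking $\theta$ proportional to a row of $G$ shows that $F\le1$.

Put $\gamma=1/(\rho+1)$ and $\tau=\varepsilon/\sqrt p$, so that $\tau\le\varepsilon F$ and $\tau\le M$. Let $g_i$ be column $i$ of $G$. For $\mu\in[-1,1]^p$, define the multipliers $\lambda(\mu)$ by

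$$\lambda_0=\tau,\qquad\lambda_{l\pm}=\frac\tau2(1\pm\mu_l).$$

They lie in $[0,M]$, satisfy $B^T\lambda=0$, and have objective value $\tau$.

For $x\in\{0,\frac12,1\}^n$ and $\|\mu\|_\infty\le1-\gamma$, let $P(x,\mu)$ be the point with these values of $x$ and $\lambda$, and with

$$(\bar\lambda_{ij})_{j\in J}=\begin{cases}x_i\lambda(\mu),&x_i\in\{0,1\},\\ \frac12\lambda(\mu+\gamma g_i),&x_i=\frac12.\end{cases}$$

When $x_i=\frac12$, we have $(\lambda_j-\bar\lambda_{ij})_{j\in J}=\frac12\lambda(\mu-\gamma g_i)$. Thus all big-M rows of (D) hold.

Let $d(x)$ be the number of coordinates of $x$ equal to $\frac12$. Direct substitution and Eq. (B1) give

$$\sum_{i,j}a_{ji}(2\bar\lambda_{ij}-\lambda_j)=\frac\tau n\left[\mu^TG(2x-\mathbf 1)+\gamma p\,d(x)\right]\ge\tau\left[\frac{\gamma p\,d(x)}n-\sqrt p\right].$$

Suppose $d(x)\ge\varepsilon n-\rho$. Since $n\ge p\ge2\rho/\varepsilon$, we have $d(x)\ge\varepsilon n/2$. As $\gamma\sqrt p\ge3/\varepsilon^2$, the right-hand side is then at least $3/2-\varepsilon\ge1$. Hence $P(x,\mu)$ lies in the relaxation of (D).

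We now show by induction on $t=0,\dots,\rho$ that $P(x,\mu)$ lies in the $t$-th split closure whenever

$$\|\mu\|_\infty\le(\rho-t)\gamma,\qquad d(x)\ge\varepsilon n-(\rho-t). \tag{B2}$$

The case $t=0$ has just been proved, because $\rho\gamma=1-\gamma$.

Let $t\ge1$, and fix a split $(\pi,\pi_0)$. By induction, $P(x,\mu)$ lies in closure $t-1$. If $\pi^Tx$ is an integer, the point belongs to a term of the split and satisfies every cut derived from it.

Otherwise there is an index $i$ with $x_i=\frac12$ and $\pi_i$ odd. Let $x^1$ and $x^0$ be obtained by changing this coordinate to $1$ and to $0$. Both $\pi^Tx^1$ and $\pi^Tx^0$ are integers. Since $\lambda(\mu)$ is affine in $\mu$,

$$P(x,\mu)=\tfrac12P(x^1,\mu+\gamma g_i)+\tfrac12P(x^0,\mu-\gamma g_i).$$

Both points on the right satisfy Eq. (B2) for $t-1$, and each belongs to a term of the split. Every cut from the split therefore holds at their midpoint. This completes the induction.

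Taking $t=\rho$, we see that $P(x,0)$ lies in the $\rho$-th split closure whenever $d(x)\ge\varepsilon n$.

Suppose two binary vectors at Hamming distance at least $\varepsilon n$ satisfy the branching rows of the same leaf. Their midpoint $x$ also satisfies these rows. The leaf then contains $P(x,0)$, and its bound is at most $\tau\le\varepsilon F$.

In a run whose bound exceeds $\varepsilon F$, the binary vectors of each leaf therefore lie in a Hamming ball of radius $\varepsilon n$. Such a ball has at most $2^{H(\varepsilon)n}$ points. The leaves together contain all $2^n$ binary vectors, so there are at least $2^{(1-H(\varepsilon))n}$ leaves. ■
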